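# Sharp Cost Bounds for Simple Policies in Cash Management with General Demand

Claude

*Autonomous unpublished manuscript*

We study the discounted-cost cash management problem with fixed and proportional transactions costs and convex holding-penalty costs. Review is periodic. Demand may have any distribution, depending on an observed Markov environment, provided that expected costs are finite. We require that fixed costs do not increase in expected present value and that extreme cash levels are costly to reach or to hold. Simple $(d,D,U,u)$ policies need not be optimal in this model. We prove that one of them always costs at most twice the optimum, from every initial state. More exactly, its loss is at most the least amount, over initial cash levels, by which the fixed charges raise the optimal cost. The factor 2 cannot be lowered, even for linear costs and deterministic time-varying demand. If the initial distribution is prescribed and one of the two fixed costs is zero, the best factor is $e/(e-1)$. For positive transactions costs and Lipschitz holding-penalty costs, the first bound extends to continuous review with any Lévy demand of finite mean. Its additive form is sharp for Poisson demand.

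---

THE inventory problem with a fixed ordering cost is solved by an $(s,S)$ policy whatever the distribution of demand (Scarf [15]). In cash management the balance can be moved in both directions, and the corresponding rule is a *simple policy* with parameters $d\le D\le U\le u$. A balance below $d$ is raised to $D$, a balance above $u$ is lowered to $U$, and any other balance is left alone.

Eppen and Fama [7] showed that such a rule is optimal when there are no fixed costs, and Girgis [8] studied a fixed cost in one direction. Neave [14] showed that simple policies are not optimal in general: the optimal policy looks simple far from the origin, but may prescribe further transfers inside $(d,u)$. Ye and Duenyas [17] and Chen and Simchi-Levi [4] describe those transfers by means of generalizations of $K$-convexity.

Another line of work restricts the demand. Constantinides and Richard [5] proved that a simple policy is optimal when review is continuous and demand is a Wiener process with drift. Related Brownian models are solved by Harrison, Sellke and Taylor [9] and by Dai and Yao [6]. For demand with jumps, Bar-Ilan, Perry and Stadje [1] evaluate a given simple policy, and Lakner and Reed [12] give a verification theorem and treat exponential jumps.

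These results do not tell a manager with some other demand process how much can be lost by using a simple policy anyway. Worst-case guarantees are known for several inventory systems in which stock can only be ordered; see, for example, Levi and Shi [13] and Hu [10]. We know of none for simple policies in cash management.

In this paper we determine the worst-case loss. Let $V$ be the optimal cost and $V^0$ the optimal cost when the fixed charges are waived. In the periodic model of Section 1, we take the outermost thresholds of the optimal policy and omit every transfer between them. The cost $J$ of the resulting simple policy satisfies
$$J(x)\le V(x)+\inf_y\,[V(y)-V^0(y)]\le 2V(x)$$
at every cash level $x$. Demands may be nonstationary and correlated, and nothing is assumed about the shape of their distributions. No other way of choosing a simple policy guarantees a factor below 2 at all initial states.

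If the policy need only perform well from one initial distribution, and one fixed cost is zero, the exact factor is $e/(e-1)$. Two finer constants remain open. For a prescribed initial distribution and two positive fixed costs, we place the best factor between $e/(e-1)$ and 2. For independent, identically distributed demands and all initial levels, we place it between $(1+\sqrt5)/2$ and 2, although the additive bound is sharp there too.

Section 1 formulates the model, and Section 2 proves the main bound. Section 3 treats a prescribed initial distribution. Section 4 extends the main bound to the model of [5] with Lévy demand. Section 5 gives the examples that establish sharpness. Two lemmas are proved in the appendix.

## 1. MODEL FORMULATION

At the start of a period the manager observes the cash level $x\in R^1$ and the environment $i$, which belongs to a countable set. Moving the cash level to $y$ costs $B_i(y-x)$, where $B_i(0)=0$ and
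$$B_i(z)=\begin{cases}K_i^++k_i^+z,&z>0,\\ K_i^--k_i^-z,&z<0.\end{cases}\tag{1}$$
All four coefficients are non-negative. The manager then pays the holding-penalty cost $C(i,y)\ge0$, which is convex in $y$.

Next, the demand $\xi$ and the new environment $j$ are drawn from a joint law that depends only on $i$. Demand may have either sign. The new state is $(j,y-\xi)$. The discount factor is $\alpha\in(0,1)$, and we write
$$Pf(i,y)=\alpha E_i f(j,y-\xi).$$

Let $J_\pi(i,x)$ be the expected discounted cost of a policy $\pi$, and let $V(i,x)$ be its infimum over all non-anticipating policies. We assume:

- (A1) $K_i^+\ge\alpha E_iK_j^+$ and $K_i^-\ge\alpha E_iK_j^-$.
- (A2) $C(i,y)+B_i(y)\to\infty$ as $|y|\to\infty$.
- (A3) $PV$ is finite.

Condition (A1) is the usual one in $(s,S)$ theory and holds for constant fixed costs. Condition (A3) holds if there are finitely many environments and demands have finite means.

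A single environment gives independent, identically distributed demands. For a finite horizon, the environment records the date and ends in a state where doing nothing is free. An undiscounted finite horizon is obtained by multiplying the costs of period $n$ by $\alpha^{-n}$. From now on we suppress $i$ when possible.

We use the standard theory of dynamic programming with non-negative costs [3, ch. 9]. Put $V_0=0$, $G_n=C+PV_n$ and $V_{n+1}(x)=\min_y[B(y-x)+G_n(y)]$. By Fatou's lemma and (A2), these functions are lower semicontinuous and the minimands have compact level sets. Consequently $V_n\uparrow V$ and
$$V(x)=\min_y\,[B(y-x)+G(y)],\qquad G=C+PV.\tag{2}$$
Any measurable choice of minimizers in (2) is an optimal policy. We fix one such choice $y^*(x)$, with $y^*(x)=x$ whenever $V(x)=G(x)$. Since $B$ is subadditive,
$$V(x)\le B(y-x)+V(y)\quad\text{for all }x,y.\tag{3}$$

A *simple policy* has parameters $d\le D\le U\le u$ for each environment. We write $\pi(x)$ for the level to which it moves $x$. Thus $\pi(x)=D$ for $x<d$, $\pi(x)=U$ for $x>u$, and $\pi(x)=x$ otherwise. We allow $d=D=-\infty$ and $U=u=\infty$, meaning that transfers in that direction are never made. Our lower bounds also hold for policies that transact at $x=d$ or $x=u$.

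A superscript $0$ refers to the same model with all fixed costs set to zero. The functions $V^0$ and $G^0=C+PV^0$ are finite and convex. They agree on a nonempty closed interval with endpoints $D^0\le U^0$, possibly infinite. The function $V^0$ has slope $-k^+$ to the left of $D^0$, slope $k^-$ to the right of $U^0$, and slopes in $[-k^+,k^-]$ everywhere.

The class of models is invariant under $x\to-x$. Every statement about raising the cash level therefore has a mirror image about lowering it.

## 2. EXISTENCE OF A SIMPLE POLICY WITHIN TWICE THE OPTIMAL COST

We first describe the argument informally. Suppose two optimal managers start at levels $a\le x\le b$ and face the same demands as a third manager who starts at $x$. While the third stays between the other two, their holding-penalty costs together cover his. When he must transact, one of them makes a transfer that pays for his. The difficulty is that an optimal manager may jump across him. We show that such a manager can then be replaced, at no extra cost, by one on the correct side.

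To make this precise we measure all costs relative to $V^0$. Define
$$\Delta=V-V^0,\qquad \hat C=G^0-V^0,\qquad \rho(x,y)=B(y-x)+V^0(y)-V^0(x).\tag{4}$$
All three are non-negative. We have $\hat C=\hat C_L+\hat C_R$, where $\hat C_L$ is nonincreasing and vanishes for $y\ge D^0$, and $\hat C_R$ is nondecreasing and vanishes for $y\le U^0$. Equation (2) becomes
$$\Delta(x)=\min_y\,[\rho(x,y)+H(y)],\qquad H=G-V^0=\hat C+P\Delta.\tag{5}$$

Suppose a measurable function $w\ge0$ satisfies, at every state,
$$w(x)\ge\rho(x,\pi(x))+\hat C(\pi(x))+Pw(\pi(x)).\tag{6}$$
Then $W=V^0+w$ satisfies
$$W(x)\ge B(\pi(x)-x)+C(\pi(x))+PW(\pi(x)).\tag{7}$$
Iterating (7) and using $W\ge0$ gives $J_\pi\le V^0+w$.

If $D^0$ is finite, put
$$\Pi(y)=K^++V^0(y)-V^0(D^0)+k^+(y-D^0).$$
This function is continuous and nondecreasing, and it equals $K^+$ for $y\le D^0$. If $D^0=-\infty$, put $\Pi\equiv\infty$. For $y>x$ we have
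$$\rho(x,y)\le\Pi(y),\quad\text{with equality if }x\le D^0.\tag{8}$$
The first lemma shows that equality holds whenever $y^*$ raises the cash level.

**LEMMA 1.** *If $y^*(x)>x$, then $x\le D^0$. If $y^*(x)<x$, then $x\ge U^0$.*

*Proof.* See appendix.

Let $A=\{x:V(x)=G(x)\}$ be the set of levels at which it is optimal to do nothing. By (2) and (3), $y^*(x)\in A$ for every $x$. Put
$$d=\inf A,\qquad u=\sup A.$$
If $d$ is finite, let $D$ be the least minimizer of $G(y)+k^+y$. If $u$ is finite, let $U$ be the greatest minimizer of $G(y)-k^-y$. Otherwise put $D=-\infty$ or $U=\infty$, respectively.

**LEMMA 2.** *These parameters are well defined and satisfy $d\le D\le U\le u$. Moreover:*

*(i) If $y^*(a)>a$, then $d$ is finite and $H(d)\le\Delta(a)$.*

*(ii) If $a\le x<d$, then $\Delta(a)=\rho(x,D)+H(D)$.*

*(iii) If $d$ is finite, then $H(D)\le H(y)$ for all $y\le D$.*

*Proof.* If $D^0=-\infty$, Lemma 1 gives $y^*(x)\le x$ for all $x$. Then $d=-\infty$ and (i)–(iii) are vacuous.

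Let $D^0$ be finite. The convex function $G^0(y)+k^+y$ is strictly decreasing to the left of $D^0$. By this and (A2), it tends to infinity in both directions. So does the lower semicontinuous function $G(y)+k^+y$, which therefore has a least minimizer $D$. There is also a least number $d'\le D$ such that
$$G(d')+k^+d'\le K^++G(D)+k^+D.\tag{9}$$

Take $x\le d'$, and compare the cost $B(z-x)+G(z)$ of moving to $z$ with $K^++k^+(D-x)+G(D)$. If $z<d'$, the first cost is strictly larger, because $B(z-x)\ge k^+(z-x)$. If $z>x$, it is at least as large. Hence $d'\in A$. For $x<d'$, moving to $D$ is optimal and every optimal action raises the level. It follows that $d=d'$, and Lemma 1 gives $d\le D^0$.

The function $\Pi+H$ differs from $G(y)+k^+y$ by a constant. Its minimum is therefore $M=\Pi(D)+H(D)$, and (iii) follows because $\Pi$ is nondecreasing. By (8), both sides of the equation in (ii) equal $M$. Inequality (9) says that $H(d)\le M$. If $y=y^*(a)>a$, then Lemma 1 and (8) give $\Delta(a)=\Pi(y)+H(y)\ge M$. This proves (i).

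The mirror argument gives $U\le u$. Finally, for $y<D$ we have $G(y)+k^+y>G(D)+k^+D$, and hence $G(y)-k^-y>G(D)-k^-D$. Thus $D\le U$. ∎

We can now prove the main bound.

**THEOREM 1.** *Assume (A1)–(A3), and let $\pi$ be the simple policy with the above parameters. Then at every state*
$$J_\pi(i,x)\le V(i,x)+\inf_y\,[V(i,y)-V^0(i,y)]\le 2V(i,x)-V^0(i,x).\tag{10}$$

*Proof.* In each environment define
$$w(x)=\inf_{a\le x}\Delta(a)+\inf_{b\ge x}\Delta(b).\tag{11}$$
Taking $\{a,b\}=\{x,y\}$ gives $w(x)\le\Delta(x)+\Delta(y)$ for every $y$. It therefore suffices to prove (6).

Let $a'\le y\le b'$. A common demand preserves this order, so $Pw(y)\le P\Delta(a')+P\Delta(b')$. Also $\hat C(y)\le\hat C_L(a')+\hat C_R(b')$. Hence
$$\hat C(y)+Pw(y)\le H(a')+H(b')\quad\text{whenever }a'\le y\le b'.\tag{12}$$
Fix $a\le x\le b$. We show that the right side of (6) is at most $\Delta(a)+\Delta(b)$.

Suppose first that $d\le x\le u$, so that $\pi(x)=x$. Put $a'=y^*(a)$ if $y^*(a)\le a$, and $a'=d$ otherwise. Then $a'\le x$, and $H(a')\le\Delta(a)$ by (5) or by Lemma 2(i). In the same way there is $b'\ge x$ with $H(b')\le\Delta(b)$. Now apply (12) with $y=x$.

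Suppose next that $x<d$, so that $\pi(x)=D$. Put $b'=\max[y^*(b),D]$. By Lemma 2(iii) and (5),
$$H(b')\le H(y^*(b))\le\Delta(b).$$
Applying (12) with $a'=y=D$, and then Lemma 2(ii), we obtain
$$\rho(x,D)+\hat C(D)+Pw(D)\le\rho(x,D)+H(D)+H(b')\le\Delta(a)+\Delta(b).$$

The case $x>u$ is the mirror image. Taking the infimum over $a$ and $b$ gives (6). ∎

Thus only the part of the cost caused by the fixed charges can be doubled. With no fixed charges, (10) says that $\pi$ is optimal, as in [7]. Since the factor does not depend on $\alpha$, it also applies to average costs.

**COROLLARY.** *Suppose there is one environment, $E|\xi|<\infty$, and $C(y)\to\infty$ as $|y|\to\infty$. Let $g$ be the infimum over all policies of the upper limit of the expected average cost, starting from zero. For each $\varepsilon>0$, some simple policy has average cost at most $2g+\varepsilon$ from every cash level.*

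*Proof.* The Abelian theorem gives $\limsup_{\alpha\uparrow1}(1-\alpha)V(0)\le g<\infty$. For $x\in A$, (3) yields
$$C(x)=V(x)-\alpha EV(x-\xi)\le(1-\alpha)[V(0)+B(-x)]+EB(-\xi).$$
Since $C$ grows at least linearly, $d$ and $u$ remain bounded as $\alpha\uparrow1$.

Let $X_n$ be the level at the start of period $n$ under $\pi$. By (3) and (10), $EJ_\pi(X_n)\le2V(0)+c$ for $n\ge1$, with $c$ independent of $n$ and of $\alpha$ near 1. The expected cost in period $n$ is $EJ_\pi(X_n)-\alpha EJ_\pi(X_{n+1})$. Summing over $n$, we find that the average cost is at most $(1-\alpha)[2V(0)+c]$. Take $\alpha$ close to 1. ∎

## 3. BOUNDS FOR A PRESCRIBED INITIAL DISTRIBUTION

The policy of Theorem 1 serves all initial states at once. We now allow the policy to depend on the distribution $\nu$ of the initial state. Write $f(\nu)=\int f\,d\nu$, and let $V^s(\nu)$ be the infimum of $J_\pi(\nu)$ over simple policies.

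Run the optimal policy $y^*$ from $\nu$. In period $n$, let $I_n$ be the environment, and let $X_n$ and $Y_n$ be the cash levels before and after the transfer. Define
$$\ell=E\sum_{n\ge0}\alpha^n\big[\rho(X_n,Y_n)1_{\{Y_n>X_n\}}+\hat C_L(Y_n)\big],$$
$$r=E\sum_{n\ge0}\alpha^n\big[\rho(X_n,Y_n)1_{\{Y_n<X_n\}}+\hat C_R(Y_n)\big].$$
These are the excess costs of having too little cash and too much cash. Iterating (5) gives $\ell+r\le\Delta(\nu)$.

Let $\mu_i(dy)=\sum_n\alpha^n\Pr(I_n=i,\ Y_n\in dy)$, and let $m_i$ be its total mass. For $0<q<1$, let $S_i=S_i(q)$ be the least $q$-quantile of $\mu_i/m_i$, with $S_i=0$ if $m_i=0$. Then
$$\mu_i((S_i,\infty))\le(1-q)m_i,\qquad\mu_i((-\infty,S_i))\le qm_i.\tag{13}$$
We cut the problem at $S_i$ into two one-sided problems. Cutting at a quantile and then averaging over the quantile is borrowed from the filtering method for facility location; see Shmoys, Tardos and Aardal [16].

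**LEMMA 3.** *There exist parameters $-\infty\le\tilde d_i\le\tilde D_i\le S_i$ and a function $\Gamma(i,x)\in[0,\infty]$, nonincreasing in $x$ and constant for $x\ge S_i$, such that $\Gamma(\nu)\le\ell/q$ and*
$$\Gamma(x)\ge\begin{cases}\hat C_L(x)+P\Gamma(x),&x\ge\tilde d,\\ \rho(x,\tilde D)+\hat C_L(\tilde D)+P\Gamma(\tilde D),&x<\tilde d.\end{cases}\tag{14}$$

*Proof.* See appendix.

**THEOREM 2.** *Assume (A1)–(A3) and $V(\nu)<\infty$. Then*
$$V^s(\nu)\le V(\nu)+2\sqrt{\ell r}.\tag{15}$$
*If $K_i^-=0$ for all $i$, or $K_i^+=0$ for all $i$, then also*
$$V^s(\nu)\le V^0(\nu)+\frac e{e-1}\,[V(\nu)-V^0(\nu)]\le\frac e{e-1}V(\nu).\tag{16}$$

*Proof.* The mirror image of Lemma 3 gives parameters $S\le\tilde U\le\tilde u$ and a function $\bar\Gamma$. This function is nondecreasing, is constant for $x\le S$, and satisfies $\bar\Gamma(\nu)\le r/(1-q)$. Let $\pi$ have parameters $(\tilde d,\tilde D,\tilde U,\tilde u)$.

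We check (6) for $w=\Gamma+\bar\Gamma$. For $\tilde d\le x\le\tilde u$, add the first line of (14) to its mirror image. For $x<\tilde d$, both $x$ and $\tilde D$ are at most $S$, so
$$\bar\Gamma(x)=\bar\Gamma(\tilde D)\ge\hat C_R(\tilde D)+P\bar\Gamma(\tilde D).$$
Add this to the second line of (14). The case $x>\tilde u$ is symmetric. Therefore
$$V^s(\nu)-V^0(\nu)\le\ell/q+r/(1-q).$$
The infimum of the right side over $q$ is $\ell+r+2\sqrt{\ell r}$. This proves (15).

Now suppose $K_i^-=0$ for all $i$; the other case is symmetric. Keep $\tilde d$ and $\tilde D$, but put $\tilde U=\tilde u=\max[S,U^0]$. For $x>\tilde u$ we have $\rho(x,\tilde u)=0$ and $\Gamma(x)=\Gamma(\tilde u)$. For every $x$ we have $\hat C_R(\pi(x))\le\hat C_R(S)$. Hence (6) holds for
$$w(i,x)=\Gamma(i,x)+E\Big[\sum_n\alpha^n\hat C_R(I_n,S_{I_n})\,\Big|\,I_0=i\Big].$$
It follows that
$$V^s(\nu)-V^0(\nu)\le\ell/q+c(q),\qquad c(q)=\sum_im_i\hat C_R(i,S_i(q)).\tag{17}$$
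Since $S_i(\cdot)$ is a quantile function, $\int_0^1c(q)\,dq=\sum_i\int\hat C_R\,d\mu_i\le r$. Integrating (17) over $1/e<q<1$ gives
$$(1-1/e)[V^s(\nu)-V^0(\nu)]\le\ell+r,$$
which proves (16). ∎

In the inventory case $U^0=\infty$ in every environment. Then $r=0$, and (15) says that simple policies lose nothing, in agreement with Scarf's theorem.

## 4. SIMPLE POLICIES IN CONTINUOUS TIME

We now take the model of [5] and replace the Wiener process by a Lévy process $Z$, the cumulative demand. A policy consists of stopping times $\tau_1\le\tau_2\le\cdots$, finitely many in any bounded interval, and non-anticipating transfers $\phi_1,\phi_2,\dots$. The cash level is $X_t=x-Z_t+\sum_{\tau_n\le t}\phi_n$, and the cost is
$$J(x)=E\Big[\sum_ne^{-\beta\tau_n}B(\phi_n)+\int_0^\infty e^{-\beta t}C(X_t)\,dt\Big],\qquad\beta>0.$$
Here $V$ is the infimum of this cost, and $V^0$ is the infimum when $K^+=K^-=0$. A simple policy transacts whenever the level is outside $(d,u)$, and its return points lie inside that interval. Either threshold may be infinite.

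**THEOREM 3.** *Suppose $E|Z_1|<\infty$, the coefficients $K^\pm,k^\pm$ are positive, and $C$ is non-negative, convex and Lipschitz. Then there is a simple policy whose cost satisfies, for all $x$,*
$$J(x)\le V(x)+\inf_y\,[V(y)-V^0(y)]\le2V(x).$$

*Proof.* We pass to the limit from periodic review. Let $c$ be the Lipschitz constant of $C$, and let $k=\min[k^+,k^-]$. Allow transfers only at multiples of $\delta>0$. This is a model of Section 1 with one environment, $\alpha=e^{-\beta\delta}$, $\xi=Z_\delta$, and
$$C_\delta(y)=E\int_0^\delta e^{-\beta t}C(y-Z_t)\,dt.$$
We mark its quantities with a subscript $\delta$.

Given any continuous-time policy, postpone each transfer to the next review and combine transfers that fall together. Transactions costs do not increase. Holding-penalty costs increase by at most $c\delta E\sum_ne^{-\beta\tau_n}|\phi_n|$. Hence $V\le V_\delta\le(1+c\delta/k)V$, and the same holds for $V^0$.

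Let $W_\delta=V^0_\delta+w_\delta$, with $w_\delta$ defined by (11). Using the same transfers from two initial levels shows that $V_\delta$ and $V_\delta^0$ have Lipschitz constant $c/\beta$. So the $W_\delta$ are uniformly Lipschitz and locally bounded. Along a sequence $\delta\to0$ they converge locally uniformly to a continuous function $W$, with
$$0\le W\le V+\inf\,(V-V^0).$$
We may also assume that $d_\delta\to d$ and $u_\delta\to u$ in $[-\infty,\infty]$.

Suppose $d>-\infty$ and fix $x<d$. For small $\delta$, (7) gives
$$x<d_\delta\le D_\delta\le x+W_\delta(x)/k^+.$$
Thus $d$ is finite, and we may assume that $D_\delta$ has a finite limit $D\ge d$. By (7), Fatou's lemma and continuity,
$$W(x)\ge K^++k^+(D-x)+W(D),\qquad x\le d.\tag{18}$$
Putting $x=d$ shows that $D>d$. If $u<\infty$, we obtain in the same way a point $U<u$ and the mirror image of (18). When both thresholds are finite, $D\le U$. These parameters define our simple policy.

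Now fix $x\in(d,u)$. Let $O$ be a bounded open interval containing $x$ whose closure lies in $(d,u)$. Let $\sigma$ be the first exit time of $x-Z_t$ from $O$, and let $\sigma_\delta$ be the first review time at or after $\sigma$. For small $\delta$ we have $O\subset[d_\delta,u_\delta]$. By (7), the sequence
$$\int_0^{n\delta}e^{-\beta t}C(x-Z_t)\,dt+e^{-\beta n\delta}W_\delta(x-Z_{n\delta}),$$
stopped at $\sigma_\delta$, is a non-negative supermartingale. Apply optional stopping and let $\delta\to0$. Right continuity of $Z$ and Fatou's lemma give
$$W(x)\ge E\Big[\int_0^\sigma e^{-\beta t}C(x-Z_t)\,dt+e^{-\beta\sigma}W(x-Z_\sigma)1_{\{\sigma<\infty\}}\Big].\tag{19}$$

Let $O$ increase to $(d,u)$. A Lévy process is quasi-left-continuous [2, ch. I]: if stopping times $\sigma_n$ increase to $\sigma'$, then $Z_{\sigma_n}\to Z_{\sigma'}$ almost surely on $\{\sigma'<\infty\}$. The exit times therefore increase to the exit time from $(d,u)$, and the exit positions converge when that time is finite. By Fatou's lemma, (19) holds for this exit time too.

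Combine (18), its mirror image and (19) by the strong Markov property. For every $n$, the expected cost up to the $n$th transfer is at most $W(x)$. Since fixed costs are positive, the transfer times cannot accumulate. Letting $n\to\infty$ gives $J\le W$. ∎

## 5. EXPLICIT EXAMPLES SHOWING THAT THE BOUNDS ARE SHARP

The constants 2 and $e/(e-1)$ are those of the rent-or-buy problem (Karlin et al. [11]), and our first example embeds that problem. A run of growing receipts is followed by one payment. The manager can hold the receipts, which corresponds to renting. Or he can give them up and later pay a fixed charge, which corresponds to buying. A simple policy that retains an adequate balance cannot discard a slightly inadequate one, so it may pay both costs.

**THEOREM 4.** *For every $\varepsilon>0$ there is a periodic model with finitely many environments, deterministic demands, constant cost coefficients, $C(y)=\max[hy,-py]$ and $K^-=0$, in which:*

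*(a) every simple policy has $J_\pi(i,x)>(2-\varepsilon)V(i,x)$ at some state;*

*(b) $V^s(\nu)>(e/(e-1)-\varepsilon)V(\nu)$ for some initial distribution $\nu$.*

*Both conclusions also hold for a model with all of $K^\pm,k^\pm$ positive.*

*Proof.* Fix an integer $m\ge3$. Put
$$\delta=1/m,\qquad n=m^2,\qquad\alpha=1/(m+1).$$
Let $L_0=0$ and $L_s=\delta\alpha^s$ for $1\le s\le n$, and let $\eta=\alpha L_n$. The environments are $0,1,\dots,n$. Environment $s\ge1$ has demand $L_s-L_{s-1}$ and is followed by $s-1$. Environment 0 is absorbing and has no demand. Take $h=1$, $p=1/\eta$, $K^+=1$ and $K^-=k^+=k^-=0$.

For $1\le t\le n$ write $\hat J(t)=\alpha^{-t}J_\pi(t,L_t)$ and $\hat V(t)=\alpha^{-t}V(t,L_t)$. In these units a cost paid on reaching environment $s$ has weight $\alpha^{-s}$. Doing nothing costs $t\delta$. Resetting the level to zero in every period costs 1. Hence
$$\hat V(t)\le\min[t\delta,1].\tag{20}$$

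We claim that for every simple policy there is $T\in\{0,\dots,n\}$ such that
$$\hat J(t)\ge(1-2\alpha)\big(\delta\min[t,T]-\delta+1_{\{t>T\}}\big),\qquad1\le t\le n.\tag{21}$$

On the trajectory from $(t,L_t)$, let $y_s$ be the level after the transfer in environment $s$. Call the trajectory *regular* if, for all $s\ge1$, the level is not raised and $y_s>-\eta$. Any other trajectory costs at least $1/\alpha=m+1$ and so satisfies (21).

On a regular trajectory, $z_s=y_s-L_s$ changes only through downward transfers, and the level on reaching environment 0 is $z_1$. Call the trajectory *successful* if it is regular and $z_1>-\eta$. Let $T$ be the greatest $t$ whose trajectory is successful, with $T=0$ if there is none.

A successful trajectory has $y_s>L_s-\eta\ge(1-\alpha)L_s$ for $1\le s\le t$, so it satisfies (21). Also, the level after a transfer never exceeds the upper threshold. The trajectory from $T$ therefore shows that
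$$u_s>L_s-\eta,\qquad1\le s\le T.\tag{22}$$

It remains to treat a regular, unsuccessful trajectory. It pays at least 1 on reaching environment 0, either as a fixed charge or as a penalty. Let $\sigma$ be the greatest $s$ with $z_s\le-\eta$. For $\sigma<s\le t$ we have $y_s>(1-\alpha)L_s$.

Put $\sigma'=\min[\sigma,T+1]$. In each environment $1\le s<\sigma'$ the incoming level is at most $L_s-\eta$. By (22) and regularity, no transfer occurs there. Hence $z_s=z_{\sigma'}>-\eta-L_{\sigma'}$, and
$$y_s>L_s-L_{\sigma'}-\eta\ge(1-2\alpha)L_s.$$
Thus each environment $1\le s\le\min[t,T]$, except possibly $\sigma$, contributes at least $(1-2\alpha)\delta$. This proves (21).

For (a), take $t=T+1$ if $T<n$, and $t=n$ if $T=n$. In both cases (20) and (21) give
$$\hat J(t)\ge(1-2\alpha)(2-2\delta)\min[t\delta,1]\ge(1-2\alpha)(2-2\delta)\hat V(t).$$
The factor tends to 2 as $m\to\infty$.

For (b), let $\tau\in\{1,\dots,n\}$ satisfy $\Pr(\tau>s)=(1-\delta)^s$ for $0\le s<n$. Let $\nu$ give the state $(t,L_t)$ mass proportional to $\alpha^{-t}\Pr(\tau=t)$. Since $\delta E\min[\tau,s]=1-(1-\delta)^s$ for $s\le n$, we obtain for every $T$
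$$\frac{J_\pi(\nu)}{V(\nu)}=\frac{E\hat J(\tau)}{E\hat V(\tau)}\ge(1-2\alpha)\frac{1-(1-\delta)^n-\delta}{1-(1-\delta)^m}.$$
The right side tends to $e/(e-1)$.

Finally, fix $m$ and give $K^-,k^+,k^-$ small positive values. Then (21) remains true, and the right side of (20) increases by an arbitrarily small amount. ∎

The additive bound is sharp even when demand is stationary.

**THEOREM 5.** *Consider the model of Section 4 with Poisson demand and $C(x)=\max[hx,-px]$. For every $\varepsilon>0$ there are positive parameter values such that every simple policy has, at some $x$,*
$$J(x)>V(x)+(1-\varepsilon)\inf_yV(y).$$
*There are also positive parameter values such that every simple policy has $J(x)>((1+\sqrt5)/2-\varepsilon)V(x)$ at some $x$.*

*Proof.* Let unit demands arrive at rate $\lambda<1$, and fix $\theta>1$. Take
$$\beta=h=1,\qquad K^+=\theta/\lambda,\qquad p=2\theta/\lambda^2,\qquad K^-=k^+=k^-=\lambda.$$
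We let $\lambda\to0$. Keeping the level at zero costs $\lambda(K^++k^+)=\theta+o(1)$. From level $1-\lambda$ one can move to zero at once and then do this. From level 1 one can wait for the first demand and then do this. Hence
$$V(1-\lambda)\le\theta+o(1),\qquad V(1)\le1+o(1).$$

Suppose a simple policy holds at most $1-\lambda$ when the first demand arrives. It must then pay $K^+$, or pay penalties at rate at least $p\lambda$ until the next demand. Since $p\lambda/(1+\lambda)\ge K^+$, either course has expected value at time zero of at least $\theta/(1+\lambda)$.

If $u\le1-\lambda$, it follows that $J(1)\ge\theta-o(1)$. If $u>1-\lambda$, then at level $1-\lambda$ the policy either pays $K^+$ at once or holds that level until the first demand. In both cases $J(1-\lambda)\ge1+\theta-o(1)$.

Taking $\theta=2$ gives a loss of at least $1-o(1)$ at one of the two levels, while $\inf V\le1+o(1)$. Taking $\theta=(1+\sqrt5)/2$, so that $(1+\theta)/\theta=\theta$, gives the second assertion. ∎

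The same computation applies to the periodic model with $\alpha=\lambda$ and a demand of one unit in every period.

## APPENDIX

*Proof of Lemma 1.* We use a variant of Scarf's $K$-convexity inequality in which the slope is taken from the problem without fixed costs. Let $s_n(x)$ and $t_n(x)$ be the left derivatives of the convex functions $V^0_n$ and $G^0_n$. Then $s_{n+1}(x)$ is $t_n(x)$ truncated to $[-k^+,k^-]$. By monotone convergence of difference quotients, $t_n=C'_-+Ps_n$, where $C'_-$ is the left derivative of $C$.

We prove by induction that, in every environment,
$$V_n(x)\le K^++V_n(y)-s_n(x)(y-x),\qquad x\le y.\tag{23}$$
This is clear for $n=0$. If it holds for $n$, then (A1) and the convexity of $C$ give
$$G_n(x)\le K^++G_n(z)-t_n(x)(z-x),\qquad x\le z.\tag{24}$$

Fix $x<y$ and put $s=s_{n+1}(x)$. If $s=-k^+$, then (23) for $n+1$ follows from the subadditivity of $B$. Otherwise $-k^+<s\le\min[t_n(x),k^-]$. Choose $z$ with $V_{n+1}(y)=B(z-y)+G_n(z)$.

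If $z\ge x$, we use (24) and the inequality $B(z-y)\ge-s(z-y)$ to obtain
$$V_{n+1}(x)\le G_n(x)\le K^++G_n(z)-s(z-x)\le K^++V_{n+1}(y)-s(y-x).$$
If $z<x$, then
$$V_{n+1}(x)\le B(z-x)+G_n(z)=V_{n+1}(y)-k^-(y-x)\le V_{n+1}(y)-s(y-x).$$
This completes the induction.

Now let $x>D^0$ and choose $x'\in(D^0,x)$. By convexity and the convergence $G_n^0\to G^0$,
$$\liminf_nt_n(x)\ge\frac{G^0(x)-G^0(x')}{x-x'}\ge-k^+.$$
Passing to the limit in (24) gives $G(x)\le B(z-x)+G(z)$ for every $z>x$. So if raising the level is optimal at $x$, doing nothing is optimal too, and then $y^*(x)=x$. This proves the first assertion. The second is its mirror image. ∎

*Proof of Lemma 3.* Write $x\wedge S=\min[x,S]$. Consider the bounded non-negative functions $f(i,x)$ that are lower semicontinuous and nonincreasing in $x$ and constant for $x\ge S_i$. They form a complete metric space under the supremum norm. For an integer $N\ge1$ define
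$$\Phi_f(x)=\min\big[N,\ (\hat C_L+Pf)(x\wedge S)\big],\qquad M_f=\inf_{y\le S}\,[\Pi(y)+\Phi_f(y)].$$
The map $f\mapsto\min[\Phi_f,M_f]$ is a monotone contraction of this space. Let $\Gamma_N$ be its fixed point, with corresponding $\Phi_N$ and $M_N$. All three increase with $N$.

We first bound $\Gamma_N(\nu)$. Put $\gamma_i=\Phi_N(i,S_i)$. Since $\Phi_N\ge\gamma_i$ and $M_N\ge\gamma_i$, this is the minimum value of $\Gamma_N(i,\cdot)$. Both $N$ and $P\Gamma_N$ are at least $\alpha E_i\gamma_j$, so
$$\kappa_i:=\gamma_i-\alpha E_i\gamma_j\ge0.$$
For $y>S_i$ we have $\Phi_N(y)=\gamma_i\le\kappa_i+P\Gamma_N(y)$. Hence, for all $y$,
$$\Phi_N(y)\le\hat C_L(y)+\kappa_i1_{\{y>S_i\}}+P\Gamma_N(y).\tag{25}$$

Let $y=y^*(x)$. If $y\le x$, then $\Gamma_N(x)\le\Phi_N(x)\le\Phi_N(y)$. If $y>x$, then Lemma 1 and (8) give
$$\Gamma_N(x)\le M_N\le\Pi(y\wedge S)+\Phi_N(y\wedge S)\le\rho(x,y)+\Phi_N(y).$$
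Combine these inequalities with (25) and iterate along the optimal trajectory. Since $\Gamma_N$ is bounded, (13) gives
$$\Gamma_N(\nu)\le\ell+\sum_i\kappa_i\,\mu_i((S_i,\infty))\le\ell+(1-q)\sum_i\kappa_im_i.$$
The last sum equals $E\sum_n\alpha^n\kappa_{I_n}$, which telescopes to $E\gamma_{I_0}\le\Gamma_N(\nu)$. Therefore $\Gamma_N(\nu)\le\ell/q$.

Let $N\to\infty$, and denote the limits by $\Gamma$, $\Phi$ and $M_\infty$. Monotone convergence gives
$$\Gamma(\nu)\le\ell/q,\qquad\Gamma=\min[\Phi,M_\infty],$$
and
$$\Phi(x)=(\hat C_L+P\Gamma)(x\wedge S)\ge\hat C_L(x)+P\Gamma(x).\tag{26}$$

If $M_\infty=\infty$, take $\tilde d=\tilde D=-\infty$. Then (14) follows from (26).

Otherwise $D^0$ is finite. The infimum defining $M_N$ may be restricted to the compact interval $[D^0\wedge S,\,S]$, because $\Pi$ is constant to its left and $\Phi_N$ is nonincreasing. On this interval the functions $\Pi+\Phi_N$ are lower semicontinuous and increase with $N$. Their minima therefore converge to the minimum of their limit, so
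$$M_\infty=\Pi(\tilde D)+\Phi(\tilde D)\quad\text{for some }\tilde D\le S.$$
Put $\tilde d=\inf\{x:\Phi(x)\le M_\infty\}$, so that $\tilde d\le\tilde D$. Since $\Phi$ is nonincreasing and lower semicontinuous, $\Gamma=\Phi$ for $x\ge\tilde d$ and $\Gamma=M_\infty$ for $x<\tilde d$. Now (14) follows from (26) and (8). ∎
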